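\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\renewcommand{\Re}{\operatorname{Re}}

\title{How Many Contraction Steps Does\\ Clairvoyant Extra-Gradient Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
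The \textit{Clairvoyant Extra-Gradient} method of Cevher, Piliouras, Sim and Skoulakis replaces each Proximal Point step by $k$ iterations of a contraction map. For $k=\Theta(\log T)$, the uniform average of its $T$ iterates has duality gap $\mathcal{O}(1/T)$. We determine how far $k$ can be lowered. We consider convex/concave functions with $L$-Lipschitz gradient on a compact convex domain $\D\subset\R^d$, the original step-size $1/(2L)$, and the same $k\ge2$ in every step. We show that the gap is
\[
\mathcal{O}\Big(\frac{L|\D|^2}{T}\Big(1+2^{-k}\sqrt{\min\{\log T,\ d\log d\}}\Big)\Big),
\]
and we construct instances attaining this bound both when $d\ge\log T$ and when $T$ is large enough in terms of $d$. Hence the rate $\mathcal{O}(L|\D|^2/T)$ holds in all dimensions if and only if $k\ge\frac12\log_2\log T-\mathcal{O}(1)$, and at all horizons if and only if $k\ge\frac12\log_2(d\log d)-\mathcal{O}(1)$. With $N$ gradient-calls, the best dimension-free rate of the method is $\Theta(\log\log N/N)$. The lower bounds concern this method and its uniform average, not arbitrary first-order methods.
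\end{abstract}

\section{Introduction}
Let $\D=\D_1\times\D_2\subseteq\R^d$ be closed and convex, and let $f(x,y)$ be convex in $x$ and concave in $y$. We study the problem
\begin{equation}\label{eq:minmax}
\min_{x\in\D_1}\max_{y\in\D_2}f(x,y)
\end{equation}
when the operator $F:=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz. On a compact domain, the quality of a pair $(\hat x,\hat y)$ is measured by
\[
\Gap(\hat x,\hat y):=\max_{y\in\D_2}f(\hat x,y)-\min_{x\in\D_1}f(x,\hat y).
\]

The \textit{Proximal Point method} (PP) defines $z_{t+1}$ as a fixed point of $w\mapsto[z_t-\gamma F(w)]_\D$, where $[\cdot]_\D$ is the projection onto $\D$. The time-average of its iterates has gap $\mathcal{O}(1/T)$. Nemirovski \cite{N04} observed that this map is a contraction when $\gamma<1/L$. Building on that observation, Cevher et al.~\cite{CPSS23} proposed \textit{Clairvoyant Extra-Gradient}, which takes $\gamma=1/(2L)$ and sets
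\begin{equation}\label{eq:CEG}\tag{CEG}
w_0=z_t,\qquad w_m=[z_t-\gamma F(w_{m-1})]_\D\quad(m=1,\dots,k),\qquad z_{t+1}=w_k .
\end{equation}
Like (PP), it outputs $(\hat x,\hat y):=\sum_{t=1}^{T}z_t/T$. Their analysis makes the error of each step polynomially small in $T$. This takes $k=\Theta(\log T)$ and gives the rate $\mathcal{O}(\log N/N)$ after $N=kT$ gradient-calls. We ask how accurately the proximal step must really be computed for its time-average guarantee to survive.

\subsubsection*{Our Contributions and Techniques}
For integers $k,T,d\ge2$, define
\[
\E(k,T,d):=\sup\frac{T\cdot\Gap(\hat x,\hat y)}{L|\D|^2}.
\]
The supremum is over all instances $(f,\D,L,z_0)$ as above with $\D\subset\R^d$ compact and of diameter $|\D|>0$. We show that
\begin{equation}\label{eq:main}
\sup_d\E(k,T,d)=\Theta\big(1+2^{-k}\sqrt{\log T}\big),\qquad
\sup_T\E(k,T,d)=\Theta\big(1+2^{-k}\sqrt{d\log d}\big),
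\end{equation}
with absolute constants.

For the upper bounds we charge the error of a step to the decrease of the residual in that step. The errors in the time window $[2^j,2^{j+1})$ then add up to $\mathcal{O}(2^{-k}A_j)$ for a square-summable sequence $A_j$, which gives $\sqrt{\log T}$. Residuals from distant windows turn out to be almost orthogonal on average. So in $\R^d$ few windows can have a large $A_j$, which gives $\sqrt{d\log d}$.

For the lower bounds we force \eqref{eq:CEG} to follow a prescribed curve, along which one linear constraint per player is met only by the first inner iterate $w_1$. The resulting pushes all have the same direction, and a $2^{1-k}$ fraction of each survives the inner loop. Independent spirals, one per time scale, give $\sqrt{\log T}$. To reach $\sqrt{d\log d}$ we let each spiral serve about $\log d$ time scales and then pass almost all of its amplitude to the next one.

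\begin{remark}
The lower bounds in \eqref{eq:main} apply to the step-size and the output of \cite{CPSS23}, with the same $k$ in every step. They are not oracle lower bounds. Averaging the points $w_{k-1}$ instead, as Mirror-Prox does for $k=2$ \cite{N04}, gives gap at most $L|\D|^2/T$ (see Lemma~\ref{l:distance}).
\end{remark}

\subsubsection*{Our Results}
All of the following hold for every $k\ge2$.
\begin{itemize}
\item Section~\ref{s:last} gives $\mathcal{O}(1/\sqrt T)$ last-iterate convergence on any closed convex domain containing a solution. The corresponding result of \cite{CPSS23} requires $k=\Theta(\log T)$ and no constraints.
\item Section~\ref{s:upper} shows that $\E(k,T,d)=\mathcal{O}(1+2^{-k}\sqrt{\min\{\log T,d\log d\}})$, with a version for unbounded domains.
\item Section~\ref{s:curves} reduces lower bounds to the construction of certain curves. Section~\ref{s:large} uses this to show that $\E(k,T,d)=\Omega(1+2^{-k}\sqrt{\min\{\log T,d\}})$. Consequently the dimension-free rate $\log N/N$ improves to $\log\log N/N$ and no further.
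\item Section~\ref{s:fixed} shows that $\E(k,T,d)=\Omega(1+2^{-k}\sqrt{d\log d})$ for all $T\ge T_0(d)$.
\end{itemize}
We do not estimate $T_0(d)$. For $e^d<T<T_0(d)$ our upper and lower bounds differ by a factor $\mathcal{O}(\sqrt{\log d})$.

\subsubsection*{Further Related Work}
\textbf{Contraction Steps:} Piliouras et al.~\cite{PSS21} iterate the same kind of contraction in normal-form games. Farina et al.~\cite{FKLL22} extend this to convex games, with $\mathcal{O}(\log t)$ iterations at step $t$. Mishchenko et al.~\cite{MKSRM20} bound the error of a single $k$-step update relative to (PP), and Azizian et al.~\cite{AMLG20} study the local spectrum of such updates.

\textbf{Time-Average Convergence:} For $k=2$, \eqref{eq:CEG} is the Extra-Gradient method of Korpelevich \cite{K76}. Its classical $\mathcal{O}(1/T)$ guarantees \cite{N04,MS10,MOP20} concern the average of the extrapolated points $w_1$. For the average of the points $z_t$, the proof in \cite{CPSS23} gives $\mathcal{O}(1/T+2^{-k})$ on bounded domains.

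\textbf{Last-Iterate Convergence:} The $\mathcal{O}(1/\sqrt T)$ rate of Extra-Gradient is due to Golowich et al.~\cite{GPDO20} and Gorbunov et al.~\cite{GLG22} without constraints, and to Cai et al.~\cite{COZ22} with constraints; see also \cite{ULG25}. Cai et al.\ prove that the tangent residual decreases, and our Lemma~\ref{l:residual} is a quantitative $k$-step version of that fact. Rotations of frequency about $1/\sqrt T$ are the standard hard instances for the last iterate \cite{GY20,GPDO20}. Our spirals are damped versions of them.

\section{Preliminaries}
Norms are Euclidean and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. The normal cone at $z\in\D$ is $N_\D(z):=\{n:\ip{n}{z'-z}\le0\text{ for all }z'\in\D\}$. Recall that $\zeta-[\zeta]_\D\in N_\D([\zeta]_\D)$ for every $\zeta$.

\begin{assumption}[Convex/Concave and Smooth]\label{as:smooth}
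The function $f$ is differentiable and convex/concave on the closed convex set $\D\subseteq\R^d$, and $F$ is $L$-Lipschitz on $\D$.\footnote{Smoothness is stated block by block in \cite{CPSS23}, but the contraction argument there uses that $F$ is $L$-Lipschitz.}
\end{assumption}

\begin{assumption}[Existence]\label{as:exists}
Some $z^\ast\in\D$ satisfies $\ip{F(z^\ast)}{z-z^\ast}\ge0$ for all $z\in\D$. We set $R:=\norm{z_0-z^\ast}$.
\end{assumption}

\noindent The second assumption is automatic for compact $\D$. Throughout, $k\ge2$ and $G:=\gamma F=F/(2L)$. The operator $G$ is monotone and $\frac12$-Lipschitz. Convexity, concavity and Jensen's inequality give, for every $z=(x,y)\in\D$,
\begin{equation}\label{eq:jensen}
f(\hat x,y)-f(x,\hat y)\le\frac{2L}{T}\sum_{t=1}^{T}\ip{G(z_t)}{z_t-z}.
\end{equation}
With $w_0,\dots,w_k$ the inner iterates of step $t\ge0$, we write
\[
p_t:=w_{k-1},\qquad e_t:=\norm{z_{t+1}-p_t},\qquad r_{t+1}:=z_t-z_{t+1}+G(z_{t+1})-G(p_t).
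\]
We call $e_t$ the \textit{error} and $r_t$ the \textit{residual}. Since $z_{t+1}=[z_t-G(p_t)]_\D$, we have $r_t\in G(z_t)+N_\D(z_t)$ for $t\ge1$. Monotonicity then gives
\begin{equation}\label{eq:mono}
\ip{r_t-r_s}{z_t-z_s}\ge0\quad\text{and}\quad\ip{r_t}{z_t-z^\ast}\ge0\qquad(s,t\ge1).
\end{equation}

\section{Last-Iterate Convergence with Few Contraction Steps}\label{s:last}
This section collects the estimates behind our upper bounds. Their first consequence is the following.

\begin{theorem}\label{t:last}
Under Assumptions~\ref{as:smooth} and~\ref{as:exists}, for all $k\ge2$ and $T\ge1$ we have $\norm{r_T}\le R\sqrt{5/T}$. In particular, $F(z_T)+N_\D(z_T)$ contains a vector of norm at most $5LR/\sqrt T$.
\end{theorem}

\noindent The theorem follows because $\sum_t\norm{r_t}^2\le5R^2$ (Lemma~\ref{l:distance}) and $\norm{r_t}$ is nonincreasing (Lemma~\ref{l:residual}). Both lemmas rely on the next one, in which $\theta:=\min\{1,2^{3-k}\}$.

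\begin{lemma}\label{l:contraction}
In every step, $\norm{w_{k-1}-w_{k-2}}\le\theta\norm{w_{k-1}-w_0}$ and $\norm{w_k-w_{k-1}}\le\theta\norm{w_k-w_1}$.
\end{lemma}
\begin{proof}
This is trivial for $k=2$, so let $k\ge3$. The points $w_m$ form an orbit of a $\frac12$-contraction. Hence
\[
\norm{w_1-w_0}\le\norm{w_1-w_k}+\norm{w_k-w_{k-1}}+\norm{w_{k-1}-w_0}
\le\tfrac32\norm{w_{k-1}-w_0}+\tfrac14\norm{w_1-w_0}.
\]
Thus $\norm{w_{k-1}-w_{k-2}}\le2^{2-k}\norm{w_1-w_0}\le2^{3-k}\norm{w_{k-1}-w_0}$. The second claim is the first one for the orbit starting at $w_1$.
\end{proof}

\begin{lemma}\label{l:distance}
For all $t\ge0$ and $z\in\D$,
\[
2\ip{G(p_t)}{p_t-z}\le\norm{z_t-z}^2-\norm{z_{t+1}-z}^2-\tfrac34\norm{z_t-p_t}^2 .
\]
Moreover $\norm{z_t-z^\ast}\le R$, $e_0\le\theta R$, $\sum_{t\ge0}\norm{z_t-z_{t+1}}^2\le3R^2$ and $\sum_{t\ge1}\norm{r_t}^2\le5R^2$.
\end{lemma}
\begin{proof}
We follow the argument of \cite{N04}. The projections defining $z_{t+1}$ and $p_t$ give
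\begin{align}
2\ip{G(p_t)}{z_{t+1}-z}&\le\norm{z_t-z}^2-\norm{z_{t+1}-z}^2-\norm{z_t-z_{t+1}}^2,\label{eq:proj}\\
2\ip{G(w_{k-2})}{p_t-z_{t+1}}&\le\norm{z_t-z_{t+1}}^2-e_t^2-\norm{z_t-p_t}^2.\notag
\end{align}
By Lemma~\ref{l:contraction}, $2\ip{G(p_t)-G(w_{k-2})}{p_t-z_{t+1}}\le\frac14\norm{z_t-p_t}^2+e_t^2$. Adding the three inequalities proves the first claim.

For $z=z^\ast$ the left side of that claim is nonnegative. So $\norm{z_t-z^\ast}\le R$ and $\sum_t\norm{z_t-p_t}^2\le\frac43R^2$. Finally $e_t\le\frac12\norm{w_{k-1}-w_{k-2}}\le\frac\theta2\norm{z_t-p_t}$. This gives $\norm{z_t-z_{t+1}}\le\frac32\norm{z_t-p_t}$ and $\norm{r_{t+1}}\le\frac74\norm{z_t-p_t}$, and the remaining claims follow.
\end{proof}

\begin{lemma}\label{l:residual}
For $t\ge1$ let $\delta_t:=\norm{r_t}^2-\norm{r_{t+1}}^2$. Then $\delta_t\ge0$ and
\[
e_t\le2\theta\sqrt{\delta_t},\qquad\norm{r_t-(z_t-z_{t+1})}\le2\sqrt{\delta_t},\qquad\norm{r_t-r_{t+1}}\le2\sqrt{\delta_t}.
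\]
\end{lemma}
\begin{proof}
Put $\Delta:=z_t-w_k$ and $g:=G(w_k)-G(w_{k-1})$, so that $r_{t+1}=\Delta+g$. Put
\[
n:=r_t-G(z_t)\in N_\D(z_t),\qquad n_1:=z_t-G(z_t)-w_1\in N_\D(w_1).
\]
Since $G$ is monotone and $r_{t+1}-G(w_k)\in N_\D(w_k)$, we have $\ip{r_t-r_{t+1}}{\Delta}\ge\ip{n}{\Delta}\ge0$. Therefore
\begin{equation}\label{eq:delta}
\delta_t+\norm{g}^2=\norm{r_t-\Delta}^2+2\ip{r_t-r_{t+1}}{\Delta}\ge\norm{r_t-\Delta}^2+2\ip{n}{\Delta}.
\end{equation}
Because $r_t-\Delta=(w_k-w_1)+(n-n_1)$, the right side equals
\[
\norm{w_k-w_1}^2+\norm{n-n_1}^2+2\ip{n}{z_t-w_1}+2\ip{n_1}{w_1-w_k}\ \ge\ \norm{w_k-w_1}^2 .
\]
Lemma~\ref{l:contraction} gives $\norm g\le e_t/2\le\frac\theta2\norm{w_k-w_1}$. Hence $\delta_t\ge\frac34\norm{w_k-w_1}^2$, which proves the bound on $e_t$ and shows $\norm g^2\le\delta_t/3$. Now \eqref{eq:delta} gives $\norm{r_t-\Delta}^2\le4\delta_t/3$, and $\norm{r_t-r_{t+1}}\le\norm{r_t-\Delta}+\norm g\le\sqrt{3\delta_t}$.
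\end{proof}

\section{Time-Average Convergence with Few Contraction Steps}\label{s:upper}
The next theorem covers bounded and unbounded domains together.

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:exists}, for all $k,T,d\ge2$ and $z=(x,y)\in\D$,
\[
f(\hat x,y)-f(x,\hat y)\le\frac LT\Big(\norm{z_0-z}^2+C\,2^{-k}R\,\big(R+\norm{z_0-z}\big)\sqrt{\min\{\log T,\ d\log d\}}\Big).
\]
In particular, $\E(k,T,d)\le C\big(1+2^{-k}\sqrt{\min\{\log T,d\log d\}}\big)$.
\end{theorem}

\noindent For $j\ge0$ let $W_j:=\{2^j,\dots,2^{j+1}-1\}$ and $A_j:=2^{j/2}\norm{r_{2^j}}$. The monotonicity of $\norm{r_t}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:A}
\sum_{j\ge0}A_j^2\le2\sum_{t\ge1}\norm{r_t}^2\le10R^2,\qquad\sum_{t\in W_j}\sqrt{\delta_t}\le A_j .
\end{equation}
The dimension enters through the following lemma.

\begin{lemma}\label{l:dimension}
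$\sum_{j\ge0}A_j\le CR\sqrt{d\log d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By \eqref{eq:proj} and the Lipschitz bound on $G$,
\[
2\ip{G(z_{t+1})}{z_{t+1}-z}\le\norm{z_t-z}^2-\norm{z_{t+1}-z}^2+e_t\norm{z_{t+1}-z},
\]
where $\norm{z_{t+1}-z}\le2R+\norm{z_0-z}$. Lemmas~\ref{l:distance} and~\ref{l:residual} together with \eqref{eq:A} give
\[
\sum_{t<T}e_t\le\theta R+2\theta\sum_{j:\,2^j<T}A_j .
\]
The last sum is at most $CR\sqrt{\log T}$ by \eqref{eq:A} and Cauchy--Schwarz. It is at most $CR\sqrt{d\log d}$ by Lemma~\ref{l:dimension}. Since $\theta\le8\cdot2^{-k}$, summing over $t$ and applying \eqref{eq:jensen} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dimension}]
The case $R=0$ is trivial. After translating and scaling we may take $z^\ast=0$ and $R=1$, so that $\norm{z_t}\le1$.

\smallskip\noindent\textit{Distant windows are almost orthogonal.} Let $\ell\ge1$, $i\ge\ell$ and $j\ge i+\ell$ be integers, and put $n=2^i$ and $N=2^j$. Draw $t\in W_i$ and $s\in W_j$ uniformly and independently. We claim that
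\begin{equation}\label{eq:orth}
\sqrt{nN}\ \Ex\,|\ip{r_t}{r_s}|\le C\,2^{-\ell/4}.
\end{equation}
By Lemma~\ref{l:residual} and \eqref{eq:A}, $\Ex\norm{r_t-(z_t-z_{t+1})}\le C/n$. Also
\[
2\ip{z_t-z_{t+1}}{z_t}=\norm{z_t}^2-\norm{z_{t+1}}^2+\norm{z_t-z_{t+1}}^2 .
\]
Telescoping and Lemma~\ref{l:distance} therefore give $\norm{\Ex\,r_t}\le C/n$ and $\Ex\ip{r_t}{z_t}\le C/n$.

Fix any index $\tau\ge N$. By \eqref{eq:mono}, $\ip{r_t}{z_\tau}\le\ip{r_t}{z_t}+2\norm{r_\tau}$, and the right side is nonnegative. Using $|a|=2\max\{a,0\}-a$ and Theorem~\ref{t:last}, we obtain
\begin{equation}\label{eq:position}
\Ex\,|\ip{r_t}{z_\tau}|\le C\big(1/n+1/\sqrt N\big).
\end{equation}
For an integer $1\le h\le N$, Lemma~\ref{l:residual} gives
\[
\norm[\Big]{r_s-\frac{z_s-z_{s+h}}h}\le2\sum_{\tau=s}^{s+h-1}\sqrt{\delta_\tau}.
\]
The expectation of the right side is at most $2h(A_j+A_{j+1})/N\le Ch/N$. Combining this with \eqref{eq:position} and $\norm{r_t}\le C/\sqrt n$,
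\[
\sqrt{nN}\ \Ex\,|\ip{r_t}{r_s}|\le C\Big(\frac1{\sqrt n}+\sqrt{\frac nN}\Big)\frac{\sqrt N}h+\frac{Ch}{\sqrt N}.
\]
The choice $h=\lceil2^{-\ell/4}\sqrt N\rceil$ proves \eqref{eq:orth}.

\smallskip\noindent\textit{Counting windows.} Fix $0<\epsilon\le1$. If $A_{j+1}>\epsilon$, then $\norm{r_t}>\epsilon\,2^{-(j+1)/2}$ throughout $W_j$. Suppose that more than $(d+1)\ell$ indices $j$ have $A_{j+1}>\epsilon$. We can then select $d+1$ of them that are all at least $\ell$ and pairwise at least $\ell$ apart. Draw one residual from each selected window, uniformly and independently, and normalize it to unit length.

By \eqref{eq:orth}, the absolute values of the off-diagonal entries of the resulting Gram matrix have expected sum at most $Cd^22^{-\ell/4}/\epsilon^2$. This is below $1$ for a suitable $\ell\le C\log(d/\epsilon)$. For that $\ell$, some outcome has a strictly diagonally dominant Gram matrix, which is impossible for $d+1$ vectors in $\R^d$. Hence
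\[
\#\{j:A_j>\epsilon\}\le Cd\log(d/\epsilon).
\]
By \eqref{eq:A} this count is also at most $10/\epsilon^2$, for every $\epsilon>0$. With $\epsilon_0=(d\log d)^{-1/2}$,
\[
\sum_jA_j=\int_0^\infty\#\{j:A_j>\epsilon\}\,d\epsilon\le Cd\,\epsilon_0\big(1+\log(d/\epsilon_0)\big)+\frac{10}{\epsilon_0}\le C\sqrt{d\log d}.\qedhere
\]
\end{proof}

\section{Building Hard Instances from Curves}\label{s:curves}
Both lower bounds come from one reduction. For a $C^1$ curve $\xi$, write
\[
M_\xi(t,s):=\ip{\dot\xi(s)-\dot\xi(t)}{\xi(t)-\xi(s)}.
\]
This is nonnegative along the flow $\dot\xi=-F(\xi)$ of a monotone operator. We ask for some slack in that inequality.

\begin{definition}[Carrier]\label{d:carrier}
A \textit{carrier} in $\R^q$ is a $C^1$ curve $\xi:[0,\infty)\to\R^q$ together with a continuous nonincreasing function $\sigma:[0,\infty)\to[0,\infty)$ such that, for all $t\ge0$ and $s\ge t+1$,
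\begin{align}
M_\xi(t,s)&\ge200\big(\norm{\dot\xi(t)-\dot\xi(s)}^2+\sigma(t)^2\big),\tag{C1}\label{C1}\\
\norm{\dot\xi(t+1)-\dot\xi(t)}&\le\sigma(t),\tag{C2}\label{C2}\\
\sigma(t+1)&\ge0.99\,\sigma(t).\tag{C3}\label{C3}
\end{align}
It is \textit{normalized} if $\norm{\xi}\le1$ and $\sigma\le1$ everywhere.
\end{definition}

\noindent Multiplying $\xi$ and $\sigma$ by the same positive number gives a carrier. The \textit{direct sum} of two carriers, with curve $(\xi_1,\xi_2)$ and function $(\sigma_1^2+\sigma_2^2)^{1/2}$, is also a carrier.

\begin{theorem}\label{t:reduction}
For all $k,T,d\ge2$ we have $\E(k,T,d)\ge1/4$. If $(\xi,\sigma)$ is a normalized carrier in $\R^q$ and $d\ge2q+6$, then
\[
\E(k,T,d)\ge c\Big(1+2^{-k}\int_0^T\sigma(t)\,dt\Big).
\]
\end{theorem}

\noindent The proof uses an interpolation lemma. It is a finite version of Krauss's representation of monotone operators by saddle functions \cite{K85}, combined with Moreau--Yosida smoothing. Appendix~\ref{a:interpolation} gives a direct proof.

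\begin{lemma}\label{l:interpolation}
Let finitely many pairs of vectors $(\zeta_i,g_i)$ in $\R^n$ satisfy $\ip{g_i-g_j}{\zeta_i-\zeta_j}\ge2\norm{g_i-g_j}^2$ for all $i,j$. Then there is a $C^1$ convex/concave function $f_0$ on $\R^n\times\R^n$ whose operator $F_0=(\nabla_xf_0,-\nabla_yf_0)$ is $\frac12$-Lipschitz and satisfies $F_0(\zeta_i,\zeta_i)=(g_i,g_i)$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:reduction}]
We take $L=1/2$, so that $\gamma=1$. Padding with zero coordinates shows that $\E$ is nondecreasing in $d$. For the first claim let $f(x,y)=x/(2T)$ on $[0,1]^2$ with $x_0=1$. Then $x_t\ge1/2$ for $t\le T$, so the gap is at least $1/(4T)$, while $L|\D|^2=1$.

For the second claim, each player chooses a point $(\xi,v,u)\in\R^q\times\R\times\mathbb C$, where $\mathbb C$ is identified with $\R^2$. With $\eta=0.01$, let
\[
\D_1=\D_2=\{(\xi,v,u):\ \eta\Re u\le v,\ \ \norm{(\xi,v,u)}\le10\}.
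\]
We first write down a trajectory and then find a function that generates it.

\smallskip\noindent\textit{The trajectory.} For integers $t\ge-1$ put $\xi_t=\xi(t+1)$ and $\sigma_t=\sigma(t+1)$. Let $v_t=\sigma_t$ for even $t$ and $v_t=3\sigma_t$ for odd $t$, and let $\zeta_t=(\xi_t,v_t)$. Set
\[
S_m:=\sum_{l=0}^m(-i/2)^l=\frac{1-(-i/2)^{m+1}}{1+i/2}.
\]
Then $|S_m|\le2$ for all $m$. Also $|S_k|\le0.96$, since $|S_2|^2=13/16$ and $|S_k|\le\frac{17}{16}\cdot\frac2{\sqrt5}$ for $k\ge3$. Starting from $u_0=0$, define
\begin{equation}\label{eq:u}
\kappa_t:=\frac{\max\{0,\ \eta\Re(S_1u_t)-(2v_t-v_{t-1})\}}{1+\eta^2},\qquad
u_{t+1}:=S_ku_t-(-i/2)^{k-1}\eta\kappa_t .
\end{equation}
We claim that
\begin{equation}\label{eq:kicks}
|u_t|\le\sigma_t,\qquad\kappa_t=0\ \text{ for odd }t,\qquad\sigma_t/2\le\kappa_t\le2\sigma_t\ \text{ for even }t.
\end{equation}
Indeed, by \eqref{C3} the number $2v_t-v_{t-1}$ lies in $[4\sigma_t,5\sigma_t]$ for odd $t$ and in $[-1.04\sigma_t,-\sigma_t]$ for even $t$. So $|u_t|\le\sigma_t$ implies the claims on $\kappa_t$. These give $|u_{t+1}|\le0.97\sigma_t\le\sigma_{t+1}$, which closes the induction.

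\smallskip\noindent\textit{The function.} Define
\[
g_t:=\zeta_{t-1}-\zeta_t\quad(0\le t\le T),\qquad
\zeta'_t:=2\zeta_{t-1}-\zeta_{t-2}+(0,\kappa_{t-1})\quad(1\le t\le T).
\]
We verify the hypothesis of Lemma~\ref{l:interpolation} for the pairs $(\zeta_t,g_t)$ and $(\zeta'_t,g_t)$. It is trivial for two pairs with the same index.

For indices $t<s$, let $\chi(\tau)=\xi(t+\tau)-\xi(s+\tau)$. The $\xi$-part of $g_t-g_s$ is $\chi(0)-\chi(1)$; call its norm $\rho$. Condition \eqref{C1} gives $-\ip{\dot\chi}{\chi}\ge200(\norm{\dot\chi}^2+\sigma_t^2)$ on $[0,1]$. Integrating,
\[
\ip{\chi(0)-\chi(1)}{\xi_t-\xi_s}=\tfrac12\big(\norm{\chi(0)}^2-\norm{\chi(1)}^2-\rho^2\big)\ge199\rho^2+200\sigma_t^2 .
\]
By \eqref{C2} and \eqref{C3}, the $\xi$-part of each $\zeta_t'$ is within $\sigma_{t-2}\le1.5\sigma_t$ of $\xi_t$. The $v$-part of $g_t$ has absolute value at most $3\sigma_t$. By \eqref{eq:kicks}, the $v$-parts of $\zeta_t$ and $\zeta_t'$ lie in $[-\sigma_t,6\sigma_t]$. The same bounds hold at index $s$, where $\sigma_s\le\sigma_t$. Thus, for any data point $\zeta$ of index $t$ and $\tilde\zeta$ of index $s$,
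\[
\ip{g_t-g_s}{\zeta-\tilde\zeta}\ge199\rho^2+200\sigma_t^2-3\rho\sigma_t-42\sigma_t^2\ge2(\rho^2+36\sigma_t^2)\ge2\norm{g_t-g_s}^2 .
\]
Let $f_0$ be given by Lemma~\ref{l:interpolation}, and set
\[
f\big((\zeta,u),(\tilde\zeta,\tilde u)\big):=f_0(\zeta,\tilde\zeta)+\tfrac12\ip{i\tilde u}{u}.
\]
This function is convex/concave. Its operator is $\frac12$-Lipschitz, because the two terms involve disjoint variables. When both players are at $(\zeta_t,u)$, or both at $(\zeta'_t,u)$, each block of $F$ equals $(g_t,iu/2)$.

\smallskip\noindent\textit{The run.} Start both players at $(\zeta_0,0)$, and suppose that both begin step $t<T$ at $(\zeta_t,u_t)$. Before projection, the first inner iterate of each is $(2\zeta_t-\zeta_{t-1},S_1u_t)$. By \eqref{eq:u}, its projection onto the half-space $\eta\Re u\le v$ is $(\zeta'_{t+1},S_1u_t-\eta\kappa_t)$. The later inner iterates are
\[
\big(\zeta_t-g_{t+1},\ S_mu_t-(-i/2)^{m-1}\eta\kappa_t\big),\qquad2\le m\le k,
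\]
where $\zeta_t-g_{t+1}=\zeta_{t+1}$. These need no projection, since their $u$-parts have modulus at most $3\sigma_t$ while $v_{t+1}\ge0.99\sigma_t$. All these points have norm at most $8$, so the ball plays no role. Hence both players begin step $t+1$ at $(\zeta_{t+1},u_{t+1})$.

\smallskip\noindent\textit{The gap.} Let $U=\sum_{t=1}^Tu_t$ and $V=\eta\sum_{t=0}^{T-1}\kappa_t$. By \eqref{eq:kicks}, the monotonicity of $\sigma$ and \eqref{C3},
\[
V\ge\frac\eta4\sum_{t=0}^{T-1}\sigma_t\ge\frac1{500}\int_0^T\sigma .
\]
Summing the recursion \eqref{eq:u} and using $1-S_k=(i/2)S_{k-1}$ gives
\[
U=\frac{(-i/2)^{k-2}}{S_{k-1}}\,V-\frac{S_k}{1-S_k}\,u_T .
\]
The real part of $S_{k-1}$ lies in $[\frac34,1]$ and its imaginary part in $[-\frac12,-\frac38]$. So both parts of $1/S_{k-1}$ have absolute value at least $0.3$. It follows that $|\Re U|\ge2^{-k}V-24$, whatever the parity of $k$.

Both points $\hat x\pm(0,0,i)$ lie in $\D_1$, and one of them lowers $f(\cdot,\hat y)$ by $|\Re U|/(2T)$. Since $L|\D|^2\le400$,
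\[
400\,\E(k,T,d)\ge T\cdot\Gap(\hat x,\hat y)\ge\frac{2^{-k}}{1000}\int_0^T\sigma-12 .
\]
Together with $\E\ge1/4$, this proves the theorem.
\end{proof}

\section{Lower Bound for Large Dimension}\label{s:large}
Our first carrier matches Theorem~\ref{t:upper} whenever $d\ge\log T$.

\begin{theorem}\label{t:large}
For all $k,T,d\ge2$, $\ \E(k,T,d)\ge c\big(1+2^{-k}\sqrt{\min\{\log T,d\}}\big)$.
\end{theorem}

\noindent The building block is a damped spiral on a circular cone. The next lemma is stated in the generality needed in Section~\ref{s:fixed}. From now on $Q:=10^7$.

\begin{lemma}\label{l:spiral}
Let $\omega>0$, and let $\mu$ be a nonincreasing Lipschitz function on $[0,\infty)$ with $Q\omega^2\le\mu\le\omega$ and $-\dot\mu\le2\omega\mu$ almost everywhere. Given $a(0)>0$, define
\[
a(t):=a(0)e^{-\int_0^t\mu},\qquad P(t):=\frac{a(t)}{\sqrt2}(1,\cos\omega t,\sin\omega t),\qquad\sigma_P(t):=\frac{\omega a(t)\sqrt{\mu(t)}}{100},
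\]
and $\Delta(t,s):=\norm{P(t)-P(s)}$. Then $\norm{\dot P}\le2\omega a$, and
\begin{align}
\norm{\dot P(t)-\dot P(s)}&\le4\omega\Delta(t,s)&&(s\ge t),\label{S1}\\
10\,\omega\Delta(t,t+1)&\le\sigma_P(t),\label{S2}\\
M_P(t,s)&\ge400\big(17\omega^2\Delta(t,s)^2+\sigma_P(t)^2\big)&&(s\ge t+1).\label{S3}
\end{align}
Moreover $(P,\sigma_P)$ is a carrier.
\end{lemma}
\begin{proof}
We have $\omega\le1/Q$, $\norm P=a$ and $\dot P=(\omega B-\mu)P$ for a fixed skew-symmetric matrix $B$ of norm $1$. Hence $\norm{\dot P}\le2\omega a$, and \eqref{S2} follows from $\sqrt\mu\ge2000\,\omega$. Next,
\[
\dot P(t)-\dot P(s)=(\omega B-\mu(t))\big(P(t)-P(s)\big)-\big(\mu(t)-\mu(s)\big)P(s).
\]
The first term has norm at most $2\omega\Delta(t,s)$. So does the second, because
\[
\big(\mu(t)-\mu(s)\big)a(s)\le2\omega\,a(s)\log\frac{a(t)}{a(s)}\le2\omega\big(a(t)-a(s)\big).
\]
This proves \eqref{S1}.

Now let $s\ge t+1$. We check that $\Delta(t,s)\ge\omega a(t)/2$. If $s-t\ge1/\omega$, then $a(s)\le e^{-\omega}a(t)$, which suffices. Otherwise the last two coordinates of $P(t)$ and $P(s)$ form an angle in $[\omega,1]$, so $\Delta(t,s)\ge a(t)\sin(\omega)/\sqrt2$, which also suffices. Since $B$ is skew-symmetric,
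\begin{align*}
M_P(t,s)&=\frac{\mu(t)+\mu(s)}2\Delta(t,s)^2+\frac{\mu(t)-\mu(s)}2\big(a(t)^2-a(s)^2\big)\\
&\ge\frac{\mu(t)}2\Delta(t,s)^2\ \ge\ \frac{Q\omega^2}4\Delta(t,s)^2+625\,\sigma_P(t)^2 .
\end{align*}
This proves \eqref{S3}. Conditions \eqref{C1} and \eqref{C2} follow from \eqref{S1}--\eqref{S3}. Finally, $\log\sigma_P$ is nonincreasing with slope at least $-2\omega$, which gives \eqref{C3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:large}]
For $j=1,\dots,J$, take the spiral with $\omega_j=2^{-j}/Q$, constant $\mu_j=Q\omega_j^2=4^{-j}/Q$ and $a(0)=1/\sqrt J$. The direct sum $(\xi,\sigma)$ of these spirals is a normalized carrier in $\R^{3J}$. For each $j$,
\[
\sigma(t)\ge\frac{\mu_je^{-\mu_jt}}{100\sqrt{QJ}}.
\]
Each of the disjoint intervals $[1/\mu_j,2/\mu_j]$ therefore contributes at least $c/\sqrt J$ to $\int\sigma$. If $d\ge6J+6$ and $T\ge2Q4^J$, Theorem~\ref{t:reduction} gives $\E(k,T,d)\ge c(1+2^{-k}\sqrt J)$. When $\min\{\log T,d\}$ exceeds an absolute constant, we can take $J\ge c\min\{\log T,d\}$. Otherwise the bound $\E\ge1/4$ is enough.
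\end{proof}

\begin{corollary}\label{c:calls}
Allow $N$ gradient-calls, and choose $k,T\ge2$ with $kT\le N$ to minimize the worst-case gap of \eqref{eq:CEG} over all dimensions. As $N\to\infty$, the minimum is $\Theta(L|\D|^2\log\log N/N)$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{t:upper} with $k=\lceil\log_2\log N\rceil$ and $T=\lfloor N/k\rfloor$. For the lower bound we divide the gap by $L|\D|^2$. If $T\le\sqrt N$, its worst case is at least $1/(4\sqrt N)$. If $T>\sqrt N$, Theorem~\ref{t:large} bounds it below by $c\,k(1+2^{-k}\sqrt{\log N})/N$. Either $k\ge\frac14\log_2\log N$ or $2^{-k}\sqrt{\log N}\ge(\log N)^{1/4}$, and both cases give the claim.
\end{proof}

\section{Lower Bound for Fixed Dimension}\label{s:fixed}
We finally show that the factor $\log d$ in Theorem~\ref{t:upper} is necessary.

\begin{theorem}\label{t:fixed}
For every $d\ge2$ there is $T_0(d)$ such that, for all $k\ge2$ and $T\ge T_0(d)$,
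\[
\E(k,T,d)\ge c\big(1+2^{-k}\sqrt{d\log d}\big).
\]
\end{theorem}

\noindent The $J$ spirals of Section~\ref{s:large} share the unit ball, so each has amplitude $1/\sqrt J$. We now nest them instead. While one spiral shrinks, the much slower curve formed by all later spirals is magnified. This is compatible with \eqref{C1} because any two points of that curve have nonnegative inner product. For a parameter $H\ge2$, put
\[
\beta:=\sqrt{1-\frac{1+\log H}{2H}},\qquad\Gamma:=\frac{\log H}{300\sqrt{QH}}.
\]

\begin{lemma}\label{l:nest}
For every integer $J\ge0$ and every $\epsilon\in(0,1]$, there is a carrier $(\xi,\sigma)$ in $\R^{3J}$ with $\norm\xi\le1$, $\norm{\dot\xi}\le\epsilon$, $\sigma\le\epsilon$ and $\ip{\xi(t)}{\xi(s)}\ge0$ for all $t,s$, such that
\[
\int_0^\infty\sigma\ge\Gamma\sum_{j=0}^{J-1}\beta^j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
For $d<24$, use $\E\ge1/4$. Otherwise let $J=\lfloor d/6\rfloor-1\ge3$ and $H=J\log J$. Then $\beta^2\ge1-\frac3{2J}$, so $\beta^{2J}\ge1/8$. Lemma~\ref{l:nest} with $\epsilon=1$ gives a normalized carrier with
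\[
\int_0^\infty\sigma\ge J\Gamma/3\ge c\sqrt{J\log J}.
\]
Choose $T_0(d)$ with $\int_0^{T_0(d)}\sigma\ge J\Gamma/6$ and apply Theorem~\ref{t:reduction}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nest}]
We use induction on $J$. For $J=0$, take $\xi=0$ and $\sigma=0$. Let $J\ge1$.

\smallskip\noindent\textit{The new spiral.} For a large number $n$, set
\[
\omega:=(2QHn)^{-1/2},\qquad\mu(t):=\frac1{2\min\{n+t,\ Hn\}},\qquad a(0)^2:=\frac12,\qquad t_1:=(H-1)n.
\]
Then $\mu\ge Q\omega^2$, with equality for $t\ge t_1$. For large $n$ we also have $\mu\le\omega$, and hence $-\dot\mu\le2\mu^2\le2\omega\mu$. Let $a,P,\sigma_P,\Delta$ be as in Lemma~\ref{l:spiral}. On $[0,t_1]$ we have $a(t)^2=\frac n{2(n+t)}$, and afterwards $a^2$ decays exponentially at rate $1/(Hn)$. Thus
\begin{equation}\label{eq:integrals}
\int_0^\infty a^2=\frac n2(1+\log H),\qquad\int_0^{t_1}\sigma_P=\frac{\log H}{200\sqrt{2QH}}>\Gamma .
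\end{equation}

\smallskip\noindent\textit{The magnification.} Define $b>0$ by $b(0)^2=\frac12$ and
\[
b\,\dot b=(\mu-Q\omega^2)\,a^2 .
\]
Then $\dot b$ is continuous, nonnegative and nonincreasing, and it vanishes on $[t_1,\infty)$. Since $a\le b$, we have $\dot b\le\omega a$. The derivative of $a^2+b^2$ is $-2Q\omega^2a^2$. So $a^2+b^2\le1$, and \eqref{eq:integrals} shows that $b=\beta$ on $[t_1,\infty)$.

On $[0,t_1]$, both $a$ and $b$ are smooth functions of $t/n$ that depend only on $H$. There $|\ddot b|=\mathcal{O}(n^{-2})$ and $\omega|\dot a|=\Omega(n^{-3/2})$, with constants depending on $H$. We fix $n$ so large that, in addition to the above, $4\omega\le\epsilon$ and $|\ddot b|\le\omega|\dot a|$ on $[0,t_1]$. Then
\begin{equation}\label{eq:b}
0\le\dot b(t)-\dot b(s)\le\omega\big(a(t)-a(s)\big)\le\omega\Delta(t,s)\qquad(s\ge t).
\end{equation}

Abbreviate $K(t,s):=17\omega^2\Delta(t,s)^2+\sigma_P(t)^2$. As $s\to\infty$, both $P(s)$ and $\dot P(s)$ tend to zero. Hence, uniformly for $t\in[0,t_1]$,
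\[
M_P(t,s)-b(t)\dot b(t)\to Q\omega^2a(t)^2,\qquad K(t,s)\to17\omega^2a(t)^2+\sigma_P(t)^2\le18\,\omega^2a(t)^2 .
\]
Since $Q>400\cdot18$, we can fix $t_2\ge t_1$ such that
\begin{equation}\label{eq:far}
M_P(t,s)-b(t)\dot b(t)\ge400\,K(t,s)\qquad(t\le t_1,\ s\ge t_2).
\end{equation}

\smallskip\noindent\textit{The nested curve.} Let $(Y,\sigma_Y)$ be given by the induction hypothesis for $J-1$, with a parameter $\epsilon'\le\omega$ that will be chosen last. Define
\[
\xi:=(P,\ bY),\qquad\sigma:=\big(\sigma_P^2+\beta^2\sigma_Y^2\big)^{1/2}.
\]
Then $\norm\xi^2\le a^2+b^2\le1$, $\norm{\dot\xi}\le3\omega+\epsilon'\le\epsilon$ and $\sigma\le\omega+\epsilon'\le\epsilon$. Inner products along $\xi$ are nonnegative, because this holds for both $P$ and $Y$. The function $\sigma$ is continuous, nonincreasing and satisfies \eqref{C3}. Moreover
\[
\int_0^\infty\sigma\ge\int_0^{t_1}\sigma_P+\beta\int_0^\infty\sigma_Y-t_1\epsilon'.
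\]
By the strict inequality in \eqref{eq:integrals}, this is the required bound once $\epsilon'$ is small.

It remains to check \eqref{C1} and \eqref{C2}. On $[t_1,\infty)$ the pair $(\xi,\sigma)$ is the direct sum of $(P,\sigma_P)$ and $(\beta Y,\beta\sigma_Y)$, so both conditions hold for $t\ge t_1$.

Let $t\le t_1$ and $s\ge t+1$. We write $o(1)$ for quantities that tend to zero with $\epsilon'$, uniformly in such $t$ and $s$. We have $\sigma(t)=\sigma_P(t)+o(1)$, and $Y(\tau)=Y(0)+o(1)$ for $\tau\le t_2$. Since $\dot b$ vanishes after $t_1$, the derivative of $bY$ equals $\dot b(\tau)Y(0)+o(1)$ at every time $\tau\ge0$. By \eqref{S1} and \eqref{eq:b},
\begin{equation}\label{eq:velocity}
\norm{\dot\xi(t)-\dot\xi(s)}^2\le17\omega^2\Delta(t,s)^2+o(1).
\end{equation}
Likewise $M_\xi(t,s)=M_P(t,s)+Z+o(1)$, where
\[
Z:=\big(\dot b(t)-\dot b(s)\big)\,\ip{Y(0)}{b(s)Y(s)-b(t)Y(t)}.
\]
If $s\le t_2$, then $Z=(\dot b(t)-\dot b(s))(b(s)-b(t))\norm{Y(0)}^2+o(1)\ge-o(1)$, and we apply \eqref{S3}. If $s\ge t_2$, then $\dot b(s)=0$ and $\ip{Y(0)}{Y(s)}\ge0$, so $Z\ge-b(t)\dot b(t)$, and we apply \eqref{eq:far}. In both cases $M_\xi(t,s)\ge400K(t,s)-o(1)$. With \eqref{eq:velocity}, this gives
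\[
M_\xi(t,s)-200\big(\norm{\dot\xi(t)-\dot\xi(s)}^2+\sigma(t)^2\big)\ge200\,\sigma_P(t)^2-o(1).
\]
Finally, \eqref{eq:velocity} and \eqref{S2} give $\norm{\dot\xi(t+1)-\dot\xi(t)}\le\sigma_P(t)/2+o(1)$. Since $\sigma_P(t)\ge\sigma_P(t_1)>0$, both \eqref{C1} and \eqref{C2} hold for sufficiently small $\epsilon'$.
\end{proof}

\noindent Theorems~\ref{t:upper},~\ref{t:large} and~\ref{t:fixed} together prove \eqref{eq:main}.

\appendix

\section{Omitted Proof of Section~\ref{s:curves}}\label{a:interpolation}

\begin{proof}[Proof of Lemma~\ref{l:interpolation}]
Put $\bar\zeta_i:=\zeta_i-2g_i$. The hypothesis says that $\ip{g_i-g_j}{\bar\zeta_i-\bar\zeta_j}\ge0$. Define the skew-symmetric matrix $B_{ij}:=\frac12\ip{g_j-g_i}{\bar\zeta_i+\bar\zeta_j}$. For probability vectors $\alpha,\beta$, write $g_\alpha:=\sum_i\alpha_ig_i$ and
\[
\Phi_{x,y}(\alpha,\beta):=\ip{g_\alpha}{x}-\norm{g_\alpha}^2-\ip{g_\beta}{y}+\norm{g_\beta}^2+\alpha^\top B\beta .
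\]
This is concave in $\alpha$ and convex in $\beta$, so it has a saddle point. Set
\[
f_0(x,y):=\max_\alpha\min_\beta\Phi_{x,y}(\alpha,\beta)=\min_\beta\max_\alpha\Phi_{x,y}(\alpha,\beta).
\]
The first formula writes $f_0(\cdot,y)$ as a maximum of affine functions, and the second writes $f_0(x,\cdot)$ as a minimum of affine functions. So $f_0$ is convex/concave. At any saddle point $(\alpha,\beta)$, the vector $g_\alpha$ is a subgradient in $x$ and $-g_\beta$ is a supergradient in $y$.

The pair $(\alpha,\beta)$ is a saddle point exactly when, for all probability vectors $\alpha',\beta'$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
\ip{g_{\alpha'}-g_\alpha}{x-2g_\alpha}+(\alpha'-\alpha)^\top B\beta&\le0,\\
\ip{g_{\beta'}-g_\beta}{y-2g_\beta}-\alpha^\top B(\beta'-\beta)&\le0.
\end{aligned}
\end{equation}
Let $(\alpha',\beta')$ be a saddle point for $(x',y')$. Add \eqref{eq:kkt} to the two inequalities with primed and unprimed variables exchanged. The terms containing $B$ cancel, leaving
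\[
2\norm{g_\alpha-g_{\alpha'}}^2+2\norm{g_\beta-g_{\beta'}}^2\le\ip{g_\alpha-g_{\alpha'}}{x-x'}+\ip{g_\beta-g_{\beta'}}{y-y'}.
\]
Thus $(g_\alpha,g_\beta)$ is a single-valued $\frac12$-Lipschitz function of $(x,y)$. A convex function with a continuous selection of subgradients is differentiable. Hence $f_0$ is $C^1$ and $F_0(x,y)=(g_\alpha,g_\beta)$.

Finally, let $x=y=\zeta_j$, and let $\alpha=\beta$ be the point mass at $j$. It suffices to test \eqref{eq:kkt} on the point mass at each $i$. Both left sides then equal
\[
\ip{g_i-g_j}{\bar\zeta_j}+B_{ij}=-\tfrac12\ip{g_i-g_j}{\bar\zeta_i-\bar\zeta_j}\le0 .
\]
So this pair is a saddle point, and $F_0(\zeta_j,\zeta_j)=(g_j,g_j)$.
\end{proof}

\end{document}
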